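# THE AUBIN CRITERION RELATIVE TO NONREGULAR CONSTRAINT SETS: A SHARP THRESHOLD AND THE OPTIMAL CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aubin criterion tests Lipschitzian stability of a set-valued mapping by a bound $c$ on its graphical derivatives. Shi and Chao extended it to stability relative to paratingentially Lipschitzian constraint sets. For locally closed sets and graphs in finite dimensions, we study the criterion through two numbers attached to each point of the constraint set: the quasiconvexity modulus $q$, and a radial defect $\delta$ that vanishes where the set is geometrically derivable. We prove the criterion when every point near the reference point either is paratingentially Lipschitzian or satisfies $q<\infty$ and $\delta q<1$ for some inner product. The Lipschitz modulus then lies between $c$ and $qc$, and the factor $q$ is optimal at every nonisolated reference point. A single point with $\delta q=1$ can destroy the criterion. On sets that are derivable near the reference point, including semialgebraic sets, the criterion holds if and only if $q<\infty$. It holds on all finite unions of polyhedra and on all Lipschitz graphs and epigraphs. Finally, the compact planar sets on which it holds everywhere do not form a Borel class.

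**Keywords.** Relative Aubin property; Aubin criterion; Graphical derivative; Quasiconvex sets; Derivable sets; Affine variational inequalities.

## 1. Introduction

The Aubin property [1] expresses Lipschitzian dependence of the solution set $S(x)$ of a model on its parameter $x$. When the parameter is constrained, or lies on the boundary of $\operatorname{dom}S$, the property must be taken relative to a set $\Omega$ [2]. Without constraints, it is characterized by the coderivative criterion of Mordukhovich [3] and by the graphical derivative criterion of Aubin [4, 5]. Relative coderivative characterizations are available for convex sets [6, 7, 8] and smooth manifolds [9], and [10] gives sufficient conditions on closed sets.

The closest work to ours is that of Shi and Chao [11], who consider
$$c:=\limsup_{(x,y)\xrightarrow{\operatorname{gph}S|_\Omega}(\bar x,\bar y)}\big|DS|_\Omega(x;y)\big|^-_{T_\Omega(x)}.\tag{1.1}$$
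Their main result [11, Theorem 3.2] states that if $\Omega$ is paratingentially Lipschitzian at $\bar x$ with modulus $\kappa\ge1$, then
$$c\le \operatorname{lip}_\Omega S(\bar x;\bar y)\le\frac{c+\sqrt{1-\kappa^{-2}}}{1-\sqrt{1-\kappa^{-2}}}.\tag{1.2}$$
They show that $c<\infty$ does not imply stability on a cusp, and they raise the problem of delimiting the sets on which such criteria hold. Their hypothesis excludes even two rays meeting at a right angle [11, Remark 5.1].

A natural candidate for the right hypothesis is quasiconvexity: nearby points of $\Omega$ are joined in $\Omega$ by paths of length comparable to their distance. Its use in mean value inequalities goes back to Whitney [12]; see [13] and [14, Corollary 1.19]. Those results, however, assume control of *all* difference quotients at a point. Condition (1.1) controls only *one* sequence in each tangent direction, and this sequence may lie on the wrong branch of $\Omega$. We show that quasiconvexity is necessary for the criterion but is not sufficient.

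Our first contribution is a sufficient condition with a sharp threshold. Let $q$ be the quasiconvexity modulus and $\delta$ the radial defect (Definitions 3.1 and 3.2). Call a point *admissible* if $\Omega$ is paratingentially Lipschitzian there, or if $q<\infty$ and $\delta q<1$ there for some inner product. Theorem 3.3 states that if all points near $\bar x$ are admissible, then, for locally closed sets and graphs,
$$c\le\operatorname{lip}_\Omega S(\bar x;\bar y)\le q_\Omega(\bar x)\,c.\tag{1.3}$$
No uniformity from point to point is required. The factor is optimal whenever $\bar x$ is not isolated, and (1.3) strictly improves (1.2) whenever $\kappa>1$ and $c<\infty$. The inequality $\delta q<1$ cannot be weakened to $\delta q\le1$ (Example 3.1).

The second contribution solves the delimitation problem for sets that are geometrically derivable near $\bar x$: the criterion holds exactly when $q_\Omega(\bar x)<\infty$ (Theorem 3.4). Such sets need not be Clarke regular. They include all closed semialgebraic sets, for which the condition is known as Lipschitz normal embedding [15]. In particular, the criterion holds on the domain of every affine variational inequality.

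The third contribution concerns arbitrary closed sets. We do not characterize all those that satisfy the criterion. We prove instead that no Borel condition on compact planar sets characterizes its validity at every point (Theorem 4.1).

The main proof applies Baire's theorem to the closed set where a distance function fails to be Lipschitz. This scheme is classical in the theory of Dini derivatives and the Denjoy integral [16]. The new ingredient is a descent step that starts on this set and ends on it or at the target (Lemma 3.6).

Section 2 fixes terminology, and Section 3 proves the criterion and its sharpness. Section 4 proves the non-Borel result. Sections 5 and 6 treat affine variational inequalities and a global estimate, and Section 7 concludes.

**Notation.** The spaces $X,Y$ are finite-dimensional real Hilbert spaces. Open and closed balls are written $B(x,r)$ and $B[x,r]$, the closed unit ball is $\mathbb B$, and $d(y,\emptyset)=\infty$. The set $\Omega\subset X$ is closed. All local statements extend to locally closed sets by intersecting with a small closed ball.

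## 2. Preliminaries

**Definition 2.1** (Tangent Cone and Derivability). The cone $T_\Omega(x)$ consists of all limits of $(x_k-x)/t_k$ with $x_k\in\Omega$ and $t_k\downarrow0$. The set $\Omega$ is (geometrically) *derivable* at $x\in\Omega$ if $d(x+tu,\Omega)=o(t)$ as $t\downarrow0$ for each $u\in T_\Omega(x)$.

**Definition 2.2** (Derivative Bound). For $S:X\rightrightarrows Y$, let $S|_\Omega$ have graph $\operatorname{gph}S\cap(\Omega\times Y)$. Its graphical derivative $DS|_\Omega(x;y)$ has graph $T_{\operatorname{gph}S|_\Omega}(x,y)$. Put
$$\big|DS|_\Omega(x;y)\big|^-_{T_\Omega(x)}:=\sup_{u\in T_\Omega(x)\cap\mathbb B}d\big(0,DS|_\Omega(x;y)(u)\big).$$
We write $c_\Omega S(\bar x;\bar y)$ for (1.1). As usual, the upper limit includes the reference point.

**Definition 2.3** (Relative Aubin Property). Let $\operatorname{gph}S|_\Omega$ be locally closed at its point $(\bar x,\bar y)$. The modulus $\operatorname{lip}_\Omega S(\bar x;\bar y)$ is the infimum of the numbers $l\ge0$ for which there are neighborhoods $V$ of $\bar x$ and $W$ of $\bar y$ with
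$$S(x')\cap W\subset S(x)+l\|x-x'\|\mathbb B\qquad(x,x'\in\Omega\cap V).\tag{2.1}$$
The Aubin property relative to $\Omega$ means that this modulus is finite.

One always has $c_\Omega S(\bar x;\bar y)\le\operatorname{lip}_\Omega S(\bar x;\bar y)$ [11, Theorem 3.1]. Indeed, (2.1) lifts every sequence defining a tangent vector $u$ to a sequence in the graph whose difference quotients cluster at some $(u,v)$ with $\|v\|\le l\|u\|$.

**Definition 2.4** (Validity of the Criterion). The *Aubin criterion holds on $\Omega$ at $\bar x$* if $c_\Omega S(\bar x;\bar y)<\infty$ implies $\operatorname{lip}_\Omega S(\bar x;\bar y)<\infty$ for all $Y$, $S$ and $\bar y$ as in Definition 2.3.

**Definition 2.5** (Paratingentially Lipschitzian Sets, [11]). The set $\Omega$ is paratingentially Lipschitzian at $\bar x$ if, for some $\kappa>0$ and all $x,x'\in\Omega$ near $\bar x$,
$$\|x'-x\|\le\kappa\|\operatorname{Proj}_{T_\Omega(x)}(x'-x)\|.\tag{2.2}$$
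The infimum of such $\kappa$ is $\operatorname{PLip}_\Omega(\bar x)$.

A projection $w$ of $v$ onto a closed cone satisfies $\langle w,v\rangle=\|w\|^2$. Thus, for $x\neq x'$, (2.2) provides a unit vector $u\in T_\Omega(x)$ with $\langle u,x'-x\rangle\ge\|x'-x\|/\kappa$.

We also use Ptolemy's inequality, valid for any four points of a Hilbert space:
$$\|w-\xi\|\,\|p-p'\|\le\|p-\xi\|\,\|w-p'\|+\|p'-\xi\|\,\|w-p\|.\tag{2.3}$$

## 3. Criterion for Relative Stability

### 3.1. Definitions

**Definition 3.1** (Quasiconvexity Modulus). Let $\rho_\Omega(p,p')\in[0,\infty]$ be the infimum of the lengths of paths in $\Omega$ from $p$ to $p'$. For $x\in\Omega$, let $q_\Omega(x)\in[1,\infty]$ be the infimum of the numbers $Q\ge1$ such that $\rho_\Omega(p,p')\le Q\|p-p'\|$ for all $p,p'\in\Omega$ near $x$.

**Definition 3.2** (Radial Defect). For $x\in\Omega$, let $\delta_\Omega(x)\in[0,1]$ be the infimum of the numbers $\theta\ge0$ such that, for some $r>0$,
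$$d\big(x+t(x'-x),\Omega\big)\le\theta t\|x'-x\|\qquad(x'\in\Omega\cap B(x,r),\ 0\le t\le1).\tag{3.1}$$

**Lemma 3.1** (Elementary Facts).

(i) *If $\Omega$ is derivable at $x$, then $\delta_\Omega(x)=0$.*

(ii) *Let $\rho^\varepsilon(p,p')$ be the infimum of $\sum_i\|p_{i+1}-p_i\|$ over finite chains in $\Omega$ from $p$ to $p'$ with steps shorter than $\varepsilon$. Then $\sup_{\varepsilon>0}\rho^\varepsilon=\rho_\Omega$. For $b>0$, the function $f=\min\{b,\rho^\varepsilon(p,\cdot)\}$ satisfies $|f(z)-f(z')|\le\|z-z'\|$ whenever $z,z'\in\Omega$ and $\|z-z'\|<\varepsilon$.*

*Proof.* (i) Suppose that (3.1) fails for some $\theta>0$ and every $r$. Then there are $x_k\to x$ in $\Omega\setminus\{x\}$ and $0<s_k\le\|x_k-x\|$ with $d(x+s_ku_k,\Omega)>\theta s_k$, where $u_k=(x_k-x)/\|x_k-x\|$. A cluster point of $(u_k)$ lies in $T_\Omega(x)$ and violates derivability.

(ii) Subdividing paths gives $\rho^\varepsilon\le\rho_\Omega$. Suppose that $\sup_\varepsilon\rho^\varepsilon(p,p')=L<\infty$. For each $\varepsilon$, a polygonal path of length at most $L+\varepsilon$ joins $p$ to $p'$ within distance $\varepsilon$ of $\Omega$. Parametrize these paths on $[0,1]$ with constant speed. The Arzelà–Ascoli theorem yields a limit path in $\Omega$ of length at most $L$. The last assertion follows by appending one step to a chain. □

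### 3.2. Necessary Condition

Testing with approximate inner distances is a classical device; see [13, Proposition 3.4], where it is credited to Hörmander. We place such test functions at separate heights in one graph.

**Theorem 3.1** (Necessity of Quasiconvexity). *Let $\bar x$ be a nonisolated point of $\Omega$. There is $S:X\rightrightarrows\mathbb R$ with closed graph, $\operatorname{dom}S=\Omega$ and $0\in S(\bar x)$, such that*
$$c_\Omega S(\bar x;0)\le1,\qquad\operatorname{lip}_\Omega S(\bar x;0)\ge q_\Omega(\bar x).$$
*In particular, the Aubin criterion fails at $\bar x$ if $q_\Omega(\bar x)=\infty$.*

*Proof.* Take positive numbers $Q_k<q_\Omega(\bar x)$ tending to $q_\Omega(\bar x)$. Choose $a_k\ne b_k$ in $\Omega$, converging to $\bar x$, such that
$$\rho_\Omega(a_k,b_k)>h_k:=Q_k\|a_k-b_k\|,\qquad h_k\le2^{-k-2}.$$
By Lemma 3.1 there is $\varepsilon_k$ with $\rho^{\varepsilon_k}(a_k,b_k)>h_k$. Set $f_k:=\min\{h_k,\rho^{\varepsilon_k}(a_k,\cdot)\}$ and
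$$S(x):=\{0\}\cup\{2^{-k}+f_k(x):k\ge1\}\quad(x\in\Omega),$$
with empty values off $\Omega$.

The graph is closed. Each of its points lies on the graph of a locally $1$-Lipschitz selection defined on $\Omega$, so $c_\Omega S(\bar x;0)\le1$. Moreover, $2^{-k}\in S(a_k)$ and $d(2^{-k},S(b_k))=h_k=Q_k\|a_k-b_k\|$. This gives the lower bound on the modulus. □

### 3.3. Counterexample

**Lemma 3.2** (Tangentially Full Subsets). *Let $\Gamma\subset\Omega$ be closed, with $T_\Gamma(x)=T_\Omega(x)$ for all $x\in\Gamma$. Then the Aubin criterion fails at every $\bar x\in\Gamma\cap\operatorname{cl}(\Omega\setminus\Gamma)$.*

*Proof.* The mapping with graph $\Gamma\times\{0\}$ has $c_\Omega S(\bar x;0)=0$. It violates (2.1) for $x'=\bar x$ and $x\in\Omega\setminus\Gamma$. □

**Example 3.1** (Failure at $\delta q=1$). Identify $\mathbb R^2$ with $\mathbb C$. For $m\ge2$, let $\Sigma$ be the union of the $m$ rays from $0$ with arguments $2\pi j/m$. On $B[0,1/4]$ consider the standard twist map
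$$\Phi(z):=ze^{i\omega(|z|)},\qquad\omega(r):=\log\log(1/r),\qquad\Phi(0):=0.$$
Let $\Omega:=\Phi(\Sigma\cap B[0,1/4])$. Near each nonzero point, $\Omega$ is a smooth arc, so $q_\Omega=1$ and $\delta_\Omega=0$ there. We verify three assertions at the origin.

(1) *$q_\Omega(0)=1/\sin(\pi/m)$.* Since $r|\omega'(r)|=1/\log(1/r)$, both $\Phi$ and $\Phi^{-1}$ map $B[0,r]$ onto itself with Lipschitz constant at most $1+1/\log(1/r)$. Hence $q_\Omega(0)=q_\Sigma(0)$. Points $p,p'$ on different rays of $\Sigma$ satisfy
$$\rho_\Sigma(p,p')=|p|+|p'|\le|p-p'|/\sin(\pi/m),$$
with equality for points of equal modulus on adjacent rays.

(2) *$\delta_\Omega(0)=\sin(\pi/m)$.* For small $r$ and $0<s\le2r$,
$$s|\omega(s)-\omega(r)|\le\frac{s|\log(s/r)|}{\log(1/(2r))}\le\frac{2r}{\log(1/(2r))}.$$
The nearest points to $z$ in a closed set containing $0$ lie in $B[0,2|z|]$. Therefore
$$d(z,\Omega)=d\big(z,e^{i\omega(|z|)}\Sigma\big)+o(|z|).$$
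The distance on the right is at most $|z|\sin(\pi/m)$. Since $\omega(r)\to\infty$, equality occurs for arbitrarily small $z$ on every ray from $0$.

(3) *The Aubin criterion fails at $0$.* The arm $\Gamma:=\Phi([0,1/4])$ meets every ray from $0$ at arbitrarily small nonzero points. Thus $T_\Gamma(0)=\mathbb R^2=T_\Omega(0)$. Near its other points, $\Gamma$ coincides with $\Omega$, so Lemma 3.2 applies.

The case $m=2$ shows that even $q_\Omega\equiv1$ does not imply the criterion.

### 3.4. Sufficient Condition and Optimal Estimate

**Definition 3.3** (Admissible Points). A point $x\in\Omega$ is *admissible* if at least one of the following holds.

(A1) For some inner product on $X$, which may depend on $x$, one has $q_\Omega(x)<\infty$ and $\delta_\Omega(x)q_\Omega(x)<1$.

(A2) The set $\Omega$ is paratingentially Lipschitzian at $x$.

If (A2) holds at $\bar x$, it holds at all nearby points of $\Omega$. By Lemma 3.1, (A1) holds at each point of derivability where $q_\Omega$ is finite. The next example needs no derivability.

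**Example 3.2** (Lipschitz Graphs and Epigraphs). Let $X=X_1\times X_2$, let $g:X_1\to X_2$ be Lipschitz, and let $K\subset X_2$ be closed and convex. Every point of $\Omega=\{(a,b):b-g(a)\in K\}$ satisfies (A1).

To see this, write $\Omega=\Phi(X_1\times K)$ with $\Phi(a,b)=(a,b+g(a))$. For the norm $(\|a\|^2+\varepsilon^2\|b\|^2)^{1/2}$, the map $\Phi-I$ has a Lipschitz constant $L$ that tends to $0$ with $\varepsilon$. For $t\in[0,1]$,
$$\|\Phi(p+t(p'-p))-\Phi(p)-t(\Phi(p')-\Phi(p))\|\le2Lt\|p'-p\|.$$
Images of segments therefore give $q_\Omega\le(1+L)/(1-L)$ and $\delta_\Omega\le2L/(1-L)$ when $L<1$. The product is less than $1$ for small $\varepsilon$.

We now reduce the problem to scalar functions. For open $U\subset X$ and $\ell>0$, let $\mathcal F_\ell(U)$ be the set of lower semicontinuous $f:\Omega\cap U\to\mathbb R$ with the following property: for all $x\in\Omega\cap U$ and $u\in T_\Omega(x)$, there are $x_k\in\Omega\cap U$ and $t_k\downarrow0$ with
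$$\frac{x_k-x}{t_k}\to u,\qquad\limsup_{k\to\infty}\frac{f(x_k)-f(x)}{t_k}\le\ell\|u\|.\tag{3.2}$$
Let $E_f$ be the set of points of $\Omega\cap U$ having no relative neighborhood on which $f$ is Lipschitz. It is closed in $U$.

**Lemma 3.3** (Scalarization). *Let $y_0\in Y$ and $b>0$. Suppose that $\operatorname{gph}S|_\Omega\cap(U\times B[y_0,b])$ is closed in $U\times Y$, and that $|DS|_\Omega(x;y)|^-_{T_\Omega(x)}<\ell$ on this set. Then $f:=\min\{b,d(y_0,S(\cdot))\}$ belongs to $\mathcal F_\ell(U)$. The distance is attained wherever $f<b$.*

*Proof.* Attainment and lower semicontinuity follow from closedness and the compactness of $B[y_0,b]$. If $f(x)=b$, any sequence defining $u$ satisfies (3.2). Otherwise, take $y\in S(x)$ nearest to $y_0$, and $v\in DS|_\Omega(x;y)(u)$ with $\|v\|\le\ell\|u\|$. A sequence $(x_k,y_k)$ in the graph defining $(u,v)$ satisfies $f(x_k)-f(x)\le\|y_k-y\|$. This gives (3.2). □

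**Lemma 3.4** (Estimate along Paths). *Let $f\in\mathcal F_\ell(U)$, and let $\gamma:[0,L]\to\Omega\cap U$ be parametrized by arc length. If $\gamma(s)\notin E_f$ for all $s<L$, then $f(\gamma(L))\le f(\gamma(0))+\ell L$.*

*Proof.* The function $f\circ\gamma$ is locally Lipschitz on $[0,L)$. At almost every $s$, both it and $\gamma$ are differentiable. Apply (3.2) to $x=\gamma(s)$ and $u=\gamma'(s)$. Then $\|x_k-\gamma(s+t_k)\|=o(t_k)$. As $f$ is Lipschitz near $x$, we obtain $f(\gamma(s+t_k))=f(x_k)+o(t_k)$, and hence $(f\circ\gamma)'(s)\le\ell$. Integrate, and use lower semicontinuity at $\gamma(L)$. □

The next lemma is a variant of the descent argument in [5, 11].

**Lemma 3.5** (Paratingentially Lipschitzian Points). *Suppose that (2.2) holds on $\Omega\cap B(x_0,3r)$ and that $B(x_0,3r)\subset U$. Then every $f\in\mathcal F_\ell(U)$ is $\kappa\ell$-Lipschitz on $\Omega\cap B(x_0,r)$. Moreover, $q_\Omega(x_0)\le\max\{1,\operatorname{PLip}_\Omega(x_0)\}$.*

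*Proof.* Fix $x,x'\in\Omega\cap B(x_0,r)$ and $\lambda>\kappa\ell$. Let $\hat x$ minimize $g:=f+\lambda\|\cdot-x'\|$ on the compact set $K:=\Omega\cap B[x',\|x-x'\|]$, which lies in $B(x_0,3r)$.

If $\hat x\ne x'$, choose a unit vector $u\in T_\Omega(\hat x)$ with $\langle u,x'-\hat x\rangle\ge\|x'-\hat x\|/\kappa$. The sequence from (3.2) satisfies
$$\|x_k-x'\|\le\|\hat x-x'\|-t_k/\kappa+o(t_k).$$
For large $k$ this gives $x_k\in K$ and $g(x_k)<g(\hat x)$, a contradiction. Hence $f(x')\le f(x)+\lambda\|x-x'\|$, and we let $\lambda\downarrow\kappa\ell$.

Apply this estimate to $\min\{b,\rho^\varepsilon(x,\cdot)\}\in\mathcal F_1(X)$ with $b$ large. Lemma 3.1 gives $\rho_\Omega(x,x')\le\kappa\|x-x'\|$, which proves the last assertion. □

Call $x\in\Omega$ a *$(\theta,Q,r)$-point* if (3.1) holds and any $p,p'\in\Omega\cap B(x,r)$ are joined by a path in $\Omega$ of length at most $Q\|p-p'\|$. This property persists when $r$ decreases. For fixed parameters, the set of such points is closed: if $x_k\to x$, each point of $B(x,r)$ lies in $B(x_k,r)$ for large $k$, and (3.1) passes to the limit.

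**Lemma 3.6** (Descent to the Exceptional Set). *Let $\theta>0$ and $Q\ge1$ satisfy $\theta Q<1$. There is $C=C(\theta,Q)>0$ with the following property. Suppose that $f\in\mathcal F_\ell(U)$, that $x$ is a $(\theta,Q,r)$-point with $B(x,r)\subset U$, and that $x'\in\Omega$ satisfies $0<\|x-x'\|<r/2$. Then some $w\in E_f\cup\{x'\}$ satisfies*
$$\|w-x'\|<\|x-x'\|,\qquad f(w)+C\ell\|w-x'\|<f(x)+C\ell\|x-x'\|.$$

*Proof.* Fix $\sigma\in(\theta,1/Q)$ and put
$$\beta:=\sigma Q<1,\qquad\eta:=\frac{\sigma-\theta}{1+\theta},\qquad C:=\frac{5+2/\eta}{1-\beta}.$$
Write $R:=\|x'-x\|$, $e:=(x'-x)/R$ and $\xi(t):=x+te$. By (3.1),
$$\Omega\cap B[\xi(t),\theta t]\ne\emptyset\qquad(0<t\le R).\tag{3.3}$$
Letting $t\downarrow0$ produces $u\in T_\Omega(x)$ with $\|u-e\|\le\theta$, so $\|u\|<2$. By (3.2), there are $\tau_0\in(0,R)$ and $p_0\in\Omega\cap U$ with
$$\|p_0-\xi(\tau_0)\|\le\sigma\tau_0,\qquad f(p_0)\le f(x)+2\ell\tau_0.\tag{3.4}$$

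We join $p_0$ to $x'$ by a path that follows the segment $[x,x']$. Let $N\ge1$ be the least integer with $\tau_0(1+\eta)^N\ge R$. Set $\tau_i:=\tau_0(1+\eta)^i$ for $i<N$, and set $\tau_N:=R$ and $p_N:=x'$. For $0<i<N$, choose $p_i\in\Omega\cap B[\xi(\tau_i),\theta\tau_i]$ by (3.3). For $0\le i<N$,
$$\|p_{i+1}-\xi(\tau_i)\|\le\theta\tau_{i+1}+\tau_{i+1}-\tau_i\le\big(\theta+(1+\theta)\eta\big)\tau_i=\sigma\tau_i.$$
Thus $p_i$ and $p_{i+1}$ both lie in $B[\xi(\tau_i),\sigma\tau_i]\subset B(x,r)$. Join them by a path $\gamma_i$ in $\Omega$ of length at most $Q\|p_i-p_{i+1}\|\le2\tau_i$.

For any point $w$ of $\gamma_i$, inequality (2.3) gives
$$\|w-\xi(\tau_i)\|\,\|p_i-p_{i+1}\|\le\sigma\tau_i\big(\|w-p_i\|+\|w-p_{i+1}\|\big)\le\beta\tau_i\|p_i-p_{i+1}\|.$$
Hence $\|w-\xi(\tau_i)\|\le\beta\tau_i$. This also holds if $p_i=p_{i+1}$, since $\gamma_i$ is then constant and $\sigma\le\beta$. Consequently $w\in B(x,r)$ and
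$$\|w-x'\|\le R-(1-\beta)\tau_i.\tag{3.5}$$

Now let $w$ be the first point of $E_f\cup\{x'\}$ along the concatenation of $\gamma_0,\dots,\gamma_{N-1}$, reached on $\gamma_i$. The length travelled is at most $2\sum_{j\le i}\tau_j\le2(1+1/\eta)\tau_i$. Lemma 3.4 and (3.4) yield
$$f(w)\le f(x)+(4+2/\eta)\ell\tau_i.$$
Together with (3.5) and the choice of $C$, this proves both inequalities. □

**Theorem 3.2** (Scalar Criterion). *If every point of $\Omega\cap U$ is admissible, then every $f\in\mathcal F_\ell(U)$ is locally Lipschitz.*

*Proof.* Suppose that $E:=E_f$ is nonempty. By Lemma 3.5, no point of $E$ satisfies (A2), so all satisfy (A1).

If two norms agree within a factor $\mu\ge1$, the corresponding values of $q_\Omega$ agree within a factor $\mu^2$, and so do those of $\delta_\Omega$. The inner products in (A1) can therefore be chosen from a fixed countable dense family. Each point of $E$ is then a $(\theta,Q,r)$-point for an inner product in this family and positive rationals $\theta,Q,r$ with $Q\ge1$ and $\theta Q<1$. This covers $E$ by countably many closed sets.

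Since $E$ is locally compact, Baire's theorem shows that one of these sets contains a neighborhood in $E$ of some $x_0\in E$. We use its inner product from now on. This leaves $E$ unchanged and only changes the constant $\ell$. After decreasing $r$, we have $B(x_0,2r)\subset U$, and every point of $E\cap B(x_0,r)$ is a $(\theta,Q,r)$-point. Let $C$ be given by Lemma 3.6.

We claim that
$$f(x')\le f(x)+C\ell\|x-x'\|\qquad\big(x\in E\cap B(x_0,r/4),\ x'\in\Omega\cap B(x_0,r/4)\big).\tag{3.6}$$
Minimize $f+C\ell\|\cdot-x'\|$ on the compact set $K:=(E\cup\{x'\})\cap B[x',\|x-x'\|]$. A minimizer $\hat x\ne x'$ would lie in $E\cap B(x_0,r)$ and satisfy $\|\hat x-x'\|<r/2$. Lemma 3.6, applied at $\hat x$, would give a point of $K$ with a smaller value. So the minimizer is $x'$, and (3.6) follows.

Finally, take arbitrary $x,x'\in\Omega\cap B(x_0,r/(12Q))$. They are joined by a path of length at most $Q\|x-x'\|$, and this path stays in $B(x_0,r/4)$. Starting from $x$, let $w$ be its first point in $E\cup\{x'\}$. Lemma 3.4 and (3.6) give
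$$f(x')\le f(w)+C\ell\|w-x'\|\le f(x)+(1+C)\ell Q\|x-x'\|.$$
Thus $f$ is Lipschitz near $x_0$, contradicting $x_0\in E$. □

The constant $C$ serves only to exclude $E_f$. Once that set is empty, Lemma 3.4 supplies the optimal constant.

**Theorem 3.3** (Generalized Aubin Criterion with Optimal Constant). *Let $\operatorname{gph}S|_\Omega$ be locally closed at its point $(\bar x,\bar y)$. Assume one of the following:*

(i) *every point of $\Omega$ in a neighborhood of $\bar x$ is admissible;*

(ii) *$q_\Omega(\bar x)<\infty$ and $\operatorname{lip}_\Omega S(\bar x;\bar y)<\infty$.*

*Then $q_\Omega(\bar x)<\infty$ and*
$$c_\Omega S(\bar x;\bar y)\le\operatorname{lip}_\Omega S(\bar x;\bar y)\le q_\Omega(\bar x)\,c_\Omega S(\bar x;\bar y).\tag{3.7}$$
*In particular, (i) implies the Aubin criterion at $\bar x$. If (i) holds and $\bar x$ is not isolated, some mapping with derivative bound $1$ attains the upper estimate.*

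*Proof.* In case (i), finiteness of $q_\Omega(\bar x)$ follows from (A1) or Lemma 3.5. The lower estimate was recalled in Section 2. For the upper estimate, assume that $c_\Omega S(\bar x;\bar y)<\ell<\infty$, and fix $Q>q_\Omega(\bar x)$.

Choose $b>0$ so that $\operatorname{gph}S|_\Omega\cap(B[\bar x,b]\times B[\bar y,2b])$ is closed and the relative inner norms are less than $\ell$ on it. Put $U:=B(\bar x,b)$. In case (i), also require all points of $\Omega\cap U$ to be admissible. In case (ii), require (2.1) to hold for some $l$ with $V=U$ and $W=B[\bar y,2b]$.

For $y_0\in B[\bar y,b]$, Lemma 3.3 gives $f:=\min\{b,d(y_0,S(\cdot))\}\in\mathcal F_\ell(U)$. In case (i), $E_f=\emptyset$ by Theorem 3.2. In case (ii), applying (2.1) to a nearest point gives $f(x)\le f(x')+l\|x-x'\|$ when $f(x')<b$. The same inequality is trivial when $f(x')=b$, so again $E_f=\emptyset$.

Choose a neighborhood $V$ of $\bar x$, independent of $y_0$, such that any $x,x'\in\Omega\cap V$ are joined in $\Omega\cap U$ by a path of length at most $Q\|x-x'\|<b/\ell$. If $y_0\in S(x')\cap B[\bar y,b]$, then $f(x')=0$, and Lemma 3.4 gives
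$$f(x)\le\ell Q\|x-x'\|<b.$$
The distance is attained, so (2.1) holds with constant $\ell Q$. Letting $\ell$ and $Q$ decrease proves (3.7). The last assertion follows by applying (3.7) to the mapping of Theorem 3.1. □

**Remark 3.1.** Theorem 3.3 contains [11, Theorem 3.2]. If $\kappa=\operatorname{PLip}_\Omega(\bar x)\ge1$ and $\vartheta=\sqrt{1-\kappa^{-2}}$, then Lemma 3.5 gives
$$q_\Omega(\bar x)\le\kappa=(1-\vartheta^2)^{-1/2}\le(1-\vartheta)^{-1}.$$
Thus (3.7) removes the additive term from (1.2) and replaces its factor by the best possible one. In Example 3.1, every nonzero point is admissible and the origin has $\delta q=1$. The strict inequality in (A1) therefore cannot be relaxed, even at one point.

### 3.5. Complete Characterization for Derivable Sets

**Theorem 3.4** (Aubin Criterion on Derivable Sets). *Suppose that $\Omega$ is derivable at each of its points in a neighborhood of $\bar x\in\Omega$. Then the Aubin criterion holds at $\bar x$ if and only if $q_\Omega(\bar x)<\infty$, and in that case (3.7) holds. The equality $\operatorname{lip}_\Omega S(\bar x;\bar y)=c_\Omega S(\bar x;\bar y)$ holds for all $S,\bar y$ as in Definition 2.3 if and only if $q_\Omega(\bar x)=1$.*

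*Proof.* If $q_\Omega(\bar x)<\infty$, then $q_\Omega$ is finite at all nearby points. These points are admissible by Lemma 3.1, so Theorem 3.3 gives both sufficiency statements. If $q_\Omega(\bar x)>1$, then $\bar x$ is not isolated, and Theorem 3.1 gives both necessity statements. □

**Example 3.3** (Derivable Sets). Theorem 3.4 applies to every closed semialgebraic set, and more generally to every closed set definable in an o-minimal structure on the real field. Indeed, the bounded definable function $t\mapsto d(x+tu,\Omega)/t$ has a limit as $t\downarrow0$ by the monotonicity theorem [17, Chapter 3]. For $u\in T_\Omega(x)$, its lower limit is zero.

The theorem also applies to finite unions of closed Clarke regular sets. Each member is derivable [2, Corollary 6.30], and every tangent vector to the union is tangent to one member.

**Remark 3.2.** For $\Omega=\{x\in\mathbb R^2:x_2=k|x_1|\}$ with $k>0$, the criterion holds at $0$ with optimal factor $\sqrt{1+k^2}$. Estimate (1.2) is available only for $k<1$.

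On this set the criterion cannot be transferred to the projectional coderivative of [6]. The limiting normal $(-k,1)$ at $0$ has positive inner product with the tangent vector $(-1,k)$, so its projection onto $T_\Omega(0)$ is nonzero. Hence the projectional coderivative of $S\equiv\{0\}$ has infinite outer norm, although $c_\Omega S(0;0)=0$. The norm equality in [11, Theorem 3.3] thus needs an additional hypothesis. We do not use it.

## 4. Complexity of the Class of Constraint Sets

Equip the nonempty compact subsets of $\mathbb R^2$ with the Hausdorff metric. A *tree* is a nonempty set of finite sequences of nonnegative integers that is closed under initial segments. It is *well founded* if it has no infinite branch. Trees form a compact metrizable space in the product topology, and the well-founded trees form a nonanalytic subset of it [18, Sections 27.A and 32.B]. We use the standard method of reduction from this set.

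**Theorem 4.1** (Absence of a Borel Characterization). *The class of nonempty compact sets $\Omega\subset\mathbb R^2$ on which the Aubin criterion holds at every point is not analytic, and hence is not Borel.*

*Proof.* We construct a continuous map $T\mapsto\Omega_T$ such that $\Omega_T$ belongs to the class exactly when $T$ is well founded. This suffices, since continuous preimages of analytic sets are analytic.

Write $sk$ for the sequence $s$ followed by $k$. Define real centers and radii by
$$a_\emptyset=0,\quad r_\emptyset=1,\qquad a_{sk}=a_s+2^{-k-3}r_s,\quad r_{sk}=4^{-k-3}r_s.$$
In $\mathbb C$, let $D_s:=B[a_s,r_s]$ and $A_s:=\{z:r_s/2<|z-a_s|<r_s\}$. For fixed $s$, the discs $D_{sk}$ are disjoint, lie in $B(a_s,r_s/2)\setminus\{a_s\}$, and accumulate only at $a_s$. In particular, all the annuli $A_s$ are disjoint.

Fix a smooth function $\psi$ equal to $0$ on $(-\infty,1/2]$ and to $2\pi$ on $[1,\infty)$. Set
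$$\Phi_T(z):=a_s+(z-a_s)e^{i\psi(|z-a_s|/r_s)}\qquad(z\in A_s,\ s\in T),$$
and $\Phi_T(z):=z$ elsewhere. For finite $T$, this is a diffeomorphism, and both it and its inverse are Lipschitz with constant $L:=1+\max|\psi'|$. By pointwise passage to the limit, the same Lipschitz bounds hold for all $T$. Therefore $\Omega_T:=\Phi_T([-1,1])$ is an arc with $q_{\Omega_T}\le L^2$ everywhere. Only finitely many $r_s$ exceed a given positive number, so $T\mapsto\Omega_T$ is continuous.

*Case 1: $T$ is well founded.* For $z\in[-1,1]$, there is a longest $s\in T$ with $z\in D_s$. If $z\ne a_s$, then $\Phi_T$ agrees near $z$ with $\Phi_F$, where $F$ is the finite tree of initial segments of $s$. If $z=a_s$, then $\Phi_T(z')-z'=o(|z'-z|)$, because $r_{sk}/|a_{sk}-a_s|\to0$.

Thus the bi-Lipschitz parametrization of $\Omega_T$ is differentiable everywhere. Its tangent vectors are the images under the derivative of tangent vectors to $[-1,1]$, so $\Omega_T$ is derivable everywhere. Theorem 3.4 gives the criterion at every point.

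*Case 2: $T$ has an infinite branch.* The discs along the branch shrink to a point $x\in(-1,1)$. This point lies in no annulus, so $\Phi_T(x)=x$. Put $\Gamma:=\Phi_T([-1,x])$.

For $s$ on the branch, let $J_s:=[a_s-r_s,a_s-r_s/2]\subset[-1,x]$. The arcs $\Phi_T(J_s)$ and $J_s$ have the same endpoints. Together they form a loop in $\operatorname{cl}A_s$ that winds once around $B(a_s,r_s/2)$, and hence around $x$. Every ray from $x$ meets this loop. The only such ray meeting $J_s$ contains its endpoints, so every ray from $x$ meets $\Phi_T(J_s)\subset\Gamma\setminus\{x\}$.

As $r_s\to0$ along the branch, we obtain $T_\Gamma(x)=\mathbb R^2=T_{\Omega_T}(x)$. Near its other points, $\Gamma$ coincides with $\Omega_T$. By Lemma 3.2, the criterion fails at $x$. □

## 5. Relative Stability of Affine Variational Inequalities

**Theorem 5.1** (Finite Unions of Polyhedra). *If $\Omega$ is a finite union of polyhedral convex sets, then all its points are admissible. Hence the Aubin criterion and (3.7) hold at every point.*

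*Proof.* The set is derivable by Example 3.3, so it suffices to prove that $q_\Omega(\bar x)<\infty$ for each $\bar x\in\Omega$. Near $\bar x$, only the members $P_i$ containing $\bar x$ occur. Hoffman's error bound [19] gives $H\ge0$ such that
$$d(x,P_i\cap P_j)\le H\,d(x,P_j)\qquad(x\in P_i)$$
for all these members. Given $x\in P_i$ and $x'\in P_j$, join both by segments to the point of $P_i\cap P_j$ nearest to $x$. This gives $\rho_\Omega(x,x')\le(2H+1)\|x-x'\|$. □

The following consequence is the first assertion of [11, Theorem 5.3], with its hypothesis on the domain removed.

**Corollary 5.1** (Affine Variational Inequalities). *Let $P\subset\mathbb R^n$ be polyhedral convex, let $A\in\mathbb R^{n\times n}$, and put*
$$S(p):=\{x:0\in p+Ax+N_P(x)\},\qquad\Omega:=\operatorname{dom}S,$$
*where $N_P$ is the normal cone of convex analysis. Write $K_{p,x}:=T_P(x)\cap(p+Ax)^\perp$. Then $S$ has the Aubin property relative to $\Omega$ at $(\bar p,\bar x)\in\operatorname{gph}S$ if and only if there is $\ell\ge0$ such that, for all $(p,x)\in\operatorname{gph}S$ near $(\bar p,\bar x)$ and all $u\in T_\Omega(p)$, some $v$ satisfies*
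$$-u\in Av+N_{K_{p,x}}(v),\qquad\|v\|\le\ell\|u\|.$$
*For such $\ell$, one has $\operatorname{lip}_\Omega S(\bar p;\bar x)\le q_\Omega(\bar p)\,\ell$.*

*Proof.* The graph of $S$ is a finite union of polyhedral convex sets, and so is its projection $\Omega$. By the reduction lemma of [20], the set $\operatorname{gph}N_P-(x,-p-Ax)$ coincides near the origin with $\operatorname{gph}N_{K_{p,x}}$. Hence $v\in DS(p;x)(u)$ exactly when $-u\in Av+N_{K_{p,x}}(v)$. Apply Theorem 5.1. □

## 6. Global Aubin Criterion

**Theorem 6.1** (Mean Value Inequality). *Suppose that every point of $\Omega$ is admissible, that $\operatorname{gph}S|_\Omega$ is nonempty and closed, and that*
$$M:=\sup_{(x,y)\in\operatorname{gph}S|_\Omega}\big|DS|_\Omega(x;y)\big|^-_{T_\Omega(x)}<\infty.$$
*Then $S(x')\subset S(x)+M\rho_\Omega(x,x')\mathbb B$ for all $x,x'\in\Omega$ with $\rho_\Omega(x,x')<\infty$.*

*Proof.* Take $y_0\in S(x')$, $\ell>M$ and $b>\ell\rho_\Omega(x,x')$. By Lemma 3.3, $f:=\min\{b,d(y_0,S(\cdot))\}$ belongs to $\mathcal F_\ell(X)$. Theorem 3.2 and Lemma 3.4 give $f(x)\le\ell\rho_\Omega(x,x')<b$. Hence $d(y_0,S(x))\le\ell\rho_\Omega(x,x')$. Let $\ell\downarrow M$ and use the closedness of $S(x)$. □

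Taking $\Omega$ to be a segment gives [11, Theorem 6.1], with compactness of the graph weakened to closedness.

## 7. Conclusions

Quasiconvexity is necessary for the relative Aubin criterion on every closed set. It is sufficient on sets that are derivable near the reference point, and more generally when $\delta q<1$ at all nearby points. The threshold $1$ is sharp. At a nonisolated point with an admissible neighborhood, the quasiconvexity modulus is the optimal factor in the Lipschitz estimate. We do not claim that admissibility is necessary for general closed sets, and Theorem 4.1 rules out a Borel description of the compact planar sets on which the criterion holds everywhere. Our proofs use finite dimensionality, and infinite-dimensional versions are not addressed.
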